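# A Sard Theorem for Fold Values and Its Converse: Lipschitz, Essentially Smooth and Smooth Functions on the Two-Sphere up to Fréchet Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sard theorem holds for essentially smooth Lipschitz maps between spaces of equal dimension, but fails for $C^1$ functions of two variables. We show that, for essentially smooth Lipschitz functions on the sphere $S^n$, $n\ge2$, it remains true for the *fold values*, which are read from the Kronrod tree, and we prove a converse. A labelled tree is the Kronrod tree of a Lipschitz function on $S^n$ if and only if an explicit variation $V_n$ is finite. It is the tree of an essentially smooth Lipschitz function, or equivalently of a $C^1$ function, if and only if, in addition, its fold values form a null set. We also characterize the trees of $C^\infty$ functions. For $n=2$ this determines which continuous functions are Fréchet equivalent to a function of each class. As an application, we determine the compact metric trees that are Lipschitz images of the $n$-cube.

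*Keywords:* Sard theorem, essentially smooth Lipschitz function, Kronrod tree, change of variables, Fréchet equivalence.

*2020 Mathematics Subject Classification:* 26B35, 49J52, 58K05, 54F50.

## 1. Introduction

A locally Lipschitz map is essentially smooth if its Clarke subdifferential is a singleton almost everywhere [5]. Ha [10], following Barbet, Dambrine, Daniilidis and Rifford [4], studied the Sard theorem for such maps from $\mathbb R^n$ to $\mathbb R^n$ and for their continuous selections. The theorem fails for arbitrary Lipschitz maps. For real functions of two variables it fails even in the class $C^1$, by Whitney's example [18]. This leaves two questions. What does essential smoothness say about the level sets of a function of several variables? And what distinguishes these level sets from those of a Lipschitz or a $C^1$ function?

In one variable the answer is complete. A continuous function on a compact interval becomes Lipschitz after a homeomorphic change of variable exactly when it has bounded variation. Bruckner and Goffman [6] proved that it becomes $C^1$ exactly when, in addition, its values at the points of varying monotonicity form a null set. Thus the Sard theorem is the only obstruction to passing from Lipschitz to $C^1$. Laczkovich and Preiss [13] treated higher smoothness.

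In several variables, Kronrod [11] attached to a continuous function the tree formed by the components of its level sets. Necessary conditions for regularity come from the structure of almost every level set [1], from the quantitative Sard theorem [19] and from bounds on persistence diagrams [8]. In the other direction, finite graphs have been realized by smooth functions without control of the derivatives [15]. We know of no earlier necessary and sufficient condition.

In this paper we give such conditions. Two continuous functions $f,F$ on $S^2$ are *Fréchet equivalent* if $F$ is a uniform limit of functions $f\circ h_k$, where the $h_k$ are homeomorphisms of $S^2$. We define a variation $V_2(f)$ and prove the following for every continuous $f:S^2\to\mathbb R$.

(i) $f$ is Fréchet equivalent to a Lipschitz function if and only if $V_2(f)<\infty$. The best Lipschitz constant is comparable to $V_2(f)$.

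(ii) $f$ is Fréchet equivalent to an essentially smooth Lipschitz function if and only if $V_2(f)<\infty$ and the fold values of $f$ form a null set. It is then Fréchet equivalent to a $C^1$ function.

(iii) $f$ is Fréchet equivalent to a $C^\infty$ function if and only if $V_2(f)<\infty$ and the singular set of its tree has box dimension zero.

For $n\ge3$ we prove the same characterizations for the trees of functions on $S^n$. Fréchet equivalence cannot be replaced by a single homeomorphism in (ii) and (iii), see Remark 5.6. We do not characterize the classes $C^k$ with $2\le k<\infty$.

The main difficulty is sufficiency in (i). A tree may branch at infinitely many scales, so a construction that wastes a fixed proportion of volume at each scale is of no use. We lay a tour of the tree along a curve of positive volume, of the kind used by Osgood [17], and adapt the gaps of the curve to the tree through a Carleson-type estimate. Flatness on the limit set is obtained as in Whitney's example. The coding of trees by tours is standard [14], and the link between Fréchet equivalence and quotient spaces is classical [20].

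Section 2 contains definitions and topological facts. Section 3 gives the necessary conditions. Section 4 proves a preparatory theorem on Lipschitz maps onto trees, from which the converse is derived in Section 5. Applications are in Section 6.

## 2. Preliminaries

*Notations.* Throughout, $n\ge2$ and $\theta=1-1/n$. The letters $C,c$ denote positive constants depending only on $n$. The unit sphere $S^n$ is identified with $\mathbb R^n\cup\{\infty\}$ when convenient. We fix a nondecreasing $C^\infty$ function $\beta$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. A map is *flat* at $x$ if its Lipschitz constant on $\mathbb B(x,r)$ tends to $0$ with $r$.

A *tree* is a dendrite, that is, a compact, connected, locally connected metrizable space containing no simple closed curve. We leave aside the trivial case of a single point. Two points $s,t$ are joined by a unique arc $[s,t]$. This arc lies in every connected set containing $s$ and $t$, and it shrinks to $t$ as $s\to t$. A point $t$ is an *end point* if $T\setminus\{t\}$ is connected, and a *branch point* if $T\setminus\{t\}$ has at least three components.

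Fix a root $o\in T$. Write $s\preceq t$ if $s\in[o,t]$, and put
$$T_t=\{s:t\preceq s\},\qquad T^\circ=\{t:T_t\neq\{t\}\}.$$
A *finite subtree* is a connected union of finitely many arcs.

**Proposition 2.1.** (See [11], [12, §57] and [16, Chapters X and XIII].)

(a) *A tree has at most countably many branch points.*

(b) *If $P\subset T$ is nonempty, closed and connected, the map $r_P$ sending $t$ to the first point of $P$ on an arc from $t$ to $P$ is a continuous retraction. It has connected fibres and is locally constant off $P$.*

(c) *There are finite subtrees $\{o\}=P_0\subset P_1\subset\cdots$ with union $T^\circ$, where $P_k$ is obtained from $P_{k-1}$ by attaching one arc $A_k$ at one of its ends. Moreover $r_{P_k}\to\mathrm{id}$ uniformly.*

(d) *Let $v$ be a continuous map from $S^n$ to $\mathbb R$ or to a tree. The space of components of the fibres of $v$ is a tree, and $v=l\circ\pi$, where $\pi$ is the quotient map and $l$ is continuous and constant on no arc.*

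We also use that, under a continuous surjection with connected fibres between compact metric spaces, connected sets have connected preimages.

**Definition 2.2.** A *labelled tree* $(T,\varphi)$ is a tree with a continuous function $\varphi:T\to\mathbb R$ that is constant on no arc. The *Kronrod tree* of a nonconstant continuous $f:S^n\to\mathbb R$ is the labelled tree in the factorization $f=\varphi\circ\pi$ of Proposition 2.1(d).

A point $t$ is a *fold* if it is an interior point of some arc $A$ such that $\varphi|_A$ is monotone on no neighbourhood of $t$. In that case $\varphi(t)$ is a *fold value*. The *singular set* $\operatorname{Sing}T$ is the closure of the set of end points, branch points and folds.

If $u:S^n\to T$ is a continuous surjection with connected fibres, then $(T,\varphi)$ is the Kronrod tree of $\varphi\circ u$, because the fibres of $\varphi$ are totally disconnected.

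**Definition 2.3.** A *length* on $T$ is a nonatomic Borel measure $\lambda$ carried by $T^\circ$ such that $d(s,t):=\lambda([s,t])\in(0,\infty)$ for $s\ne t$. For a Borel set $E\subset T$ put
$$V(E)=\sup_\nu\int_E\nu(T_t)^{\theta}\,d\lambda(t),\tag{1}$$
where $\nu$ runs over the finitely supported probability measures on $T$. We write $V_n(T,\lambda)$, or simply $V$, for $V(T)$.

For a labelled tree we take as $\lambda$ the variation of $\varphi$ along arcs, and write $V_n(T,\varphi)$. If this variation is infinite on some arc, we put $V_n(T,\varphi)=\infty$. Finally, $V_n(f)$ denotes the variation of the Kronrod tree of $f$.

Moving the root to $o'$ changes the integrand only on $[o,o']$, and $d(o,o')\le V$. So $V$ depends on the root by a factor of at most $2$.

**Lemma 2.4.** *Let $V<\infty$.*

(a) *For disjoint Borel sets, $V(E)^n+V(E')^n\le V(E\cup E')^n$.*

(b) *$V(T\setminus P_k)\to0$.*

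(c) *The metric $d$ induces the topology of $T$.*

**Proof.** (a) Testing (1) with $a\nu+(1-a)\nu'$ gives $V(E\cup E')\ge a^\theta V(E)+(1-a)^\theta V(E')$. Maximize over $a\in[0,1]$.

(b) Monotone convergence gives $V(P_k)\to V$. Apply (a).

(c) By compactness it suffices to show that $t_k\to t$ implies $d(t_k,t)\to0$. Otherwise infinitely many of the shrinking arcs $[t,t_k]$ contain an arc of fixed length $2\varepsilon$ that misses $t$. We can then select infinitely many disjoint arcs of length $\varepsilon$, each totally ordered by $\preceq$. The uniform measure on the greatest points of $N$ of them gives $V\ge\varepsilon N^{1/n}$ for every $N$, a contradiction. □

**Lemma 2.5.** *Let $\mu$ be a length of total mass $1$. There is a continuous surjection $\gamma:[0,1]\to T$, called a tour, such that $\gamma(0)=\gamma(1)=o$ and:*

(a) *$\gamma^{-1}(T_t)$ is an interval of length $\mu(T_t)$ for every $t$;*

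(b) *$\mu(\gamma(J))\le2|J|$ for every closed interval $J$;*

(c) *if $a\le b$ and $\gamma(a)=\gamma(b)=t$, then $\gamma([a,b])\cap\gamma([0,a]\cup[b,1])=\{t\}$.*

**Proof.** Use the metric $d_\mu$ of $\mu$, which is compatible by Lemma 2.4(c). Let $\gamma_k$ make a depth-first traversal of $P_k$ with speed $2$ and then rest at $o$. A subsequence converges uniformly to a $2$-Lipschitz surjection $\gamma$. This gives (b), and $\gamma$ pushes Lebesgue measure forward to $\mu$.

With $H=d_\mu(o,\gamma(\cdot))$, the identity
$$d_\mu(\gamma(a),\gamma(b))=H(a)+H(b)-2\min_{[a,b]}H$$
is inherited from the $\gamma_k$. It says that $[o,\gamma(a)]\cap[o,\gamma(b)]$ has length $\min_{[a,b]}H$. Hence $\gamma^{-1}(T_t)$ is an interval, and (a) follows.

Let $s$ belong to the intersection in (c). Applying (a) to $t$ gives $s\in T_t$. Applying (a) to $s$ gives $t\in T_s$. So $s=t$. □

The next fact belongs to the theory of Fréchet surfaces [20]. We include a proof of the case we need.

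**Proposition 2.6.** *Two nonconstant continuous functions on $S^2$ are Fréchet equivalent if and only if there is a label-preserving homeomorphism between their Kronrod trees.*

**Proof.** Let $D_f(x,y)$ be the least oscillation of $f$ on a continuum containing $x$ and $y$. This continuous pseudometric induces a compatible metric on the tree of $f$. If $\|f\circ h_k-F\|_\infty=\varepsilon_k\to0$, then
$$|D_f(h_kx,h_ky)-D_F(x,y)|\le2\varepsilon_k.$$
By the Arzelà–Ascoli theorem, a subsequence of $\pi_f\circ h_k$ converges uniformly. The limit induces a label-preserving isometry of the tree of $F$ onto that of $f$.

Conversely, let $\pi_1,\pi_2:S^2\to T$ be the two quotient maps, and fix a compatible metric on $T$. Choose a finite subtree $P$ such that $r_P$ moves points by less than $\varepsilon$. Divide $P$ into $N$ edges of diameter less than $\varepsilon$.

Removing an open edge $e$ leaves two components. Their preimages under $r_P\pi_i$ are disjoint continua, so some Jordan curve $\Gamma_e^i$ separates them. It lies over $e$. The $N$ curves are therefore disjoint and cut $S^2$ into $N+1$ regions. Fibres of distinct vertices are separated, so each region $R_b^i$ contains the fibre of exactly one vertex $b$. This region lies over the edges at $b$, and $\Gamma_e^i$ bounds the regions of the two ends of $e$.

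Both systems of curves thus have the same dual tree. The Schoenflies theorem gives a homeomorphism $h$ with $h(R_b^2)=R_b^1$ for all $b$. Then $\pi_1\circ h$ and $\pi_2$ are within $4\varepsilon$ of each other. The uniform continuity of the label completes the proof. □

## 3. A Sard theorem for essentially smooth Lipschitz functions

This section contains the necessary conditions. The first is the part of the Sard theorem that survives Whitney's example.

**Theorem 3.1.** *If $f:S^n\to\mathbb R$ is essentially smooth Lipschitz, then its fold values form a null set.*

**Proof.** The Clarke critical set $K=\{x:0\in\partial f(x)\}$ is closed. By essential smoothness, $\nabla f=0$ almost everywhere on $K$. The coarea formula [9, 3.2.11] gives $\mathcal H^{n-1}(K\cap f^{-1}(y))=0$ for almost every $y$.

Branch points are countable and end points are not folds. So consider a point $t$ such that $T\setminus\{t\}$ has exactly two components $U_1,U_2$, and such that $K_t=K\cap\pi^{-1}(t)$ is $\mathcal H^{n-1}$-null. It suffices to show that $t$ is not a fold.

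By Clarke's inverse function theorem [7, Theorem 7.1.1], each $x\in\pi^{-1}(t)\setminus K$ has a neighbourhood homeomorphic to a cube in which $f$ is one coordinate. The set $\pi^{-1}(t)$ cuts this cube into two connected halves. Each half lies in one of the open sets $\Omega_i=\pi^{-1}(U_i)$.

Suppose that for every such $x$ both halves lie in the same $\Omega_i$. Adding each cube to its $\Omega_i$ then disconnects $S^n\setminus K_t$. This is impossible, since a closed $\mathcal H^{n-1}$-null set does not separate $S^n$.

Hence some cube has one half in each $\Omega_i$. The map $\pi$ sends a transversal segment of this cube onto an arc through $t$ on which $\varphi$ is strictly monotone. This arc enters both $U_1$ and $U_2$, so every arc with interior point $t$ coincides with it near $t$. Thus $t$ is not a fold. □

The second condition replaces bounded variation.

**Theorem 3.2.** *Let $\lambda$ be a length on $T$. Let $u:\mathbb R^n\to(T,d)$ be an $L$-Lipschitz surjection that equals $o$ outside a ball of radius $R$. Then $V_n(T,\lambda)\le LR$. In particular, $V_n(f)\le4\operatorname{Lip}f$ for every Lipschitz $f:S^n\to\mathbb R$.*

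**Proof.** Fix $\nu$. Consider the finite subtree spanned by $o$ and $\operatorname{supp}\nu$. Its vertices are these points and its branch points. For a vertex $b$, let $\rho(b)$ be the radius of a ball with the same volume as $u^{-1}(T_b\setminus\{b\})$.

Let $b_i$ be the immediate successors of $b$, and put $\ell_i=d(b,b_i)$. The set $u^{-1}(T_{b_i})$ is nonempty and compact. Its open $\ell_i/L$-neighbourhood is mapped into the component of $T\setminus\{b\}$ containing $b_i$. These neighbourhoods are therefore disjoint, and the Brunn–Minkowski inequality gives
$$\sum_i\big(\ell_i+L\rho(b_i)\big)^n\le\big(L\rho(b)\big)^n.$$
Induction from the leaves and Hölder's inequality now yield
$$\int_{T_b}\nu(T_t)^\theta d\lambda\le\sum_i\nu(T_{b_i})^\theta\big(\ell_i+L\rho(b_i)\big)\le\nu(T_b)^\theta L\rho(b).$$
Take $b=o$ and use $\rho(o)\le R$.

Now let $f=\varphi\circ\pi$ be Lipschitz. A path from $x$ to $y$ meets the fibres over any finite subset of $[\pi x,\pi y]$ in their natural order. Hence
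$$d(\pi x,\pi y)\le\text{the variation of $f$ along any path from $x$ to $y$}.\tag{2}$$
Thus $\operatorname{Lip}\pi\le\operatorname{Lip}f$. The exponential map gives a $1$-Lipschitz surjection of a ball of radius less than $4$ onto $S^n$ that sends the boundary to a chosen point of $\pi^{-1}(o)$. Compose it with $\pi$, extend by $o$, and apply the first assertion. □

The third condition follows from Yomdin's argument, applied in the tree.

**Proposition 3.3.** *If $f$ is $C^1$, then $\operatorname{Sing}T\subset\pi(\{\nabla f=0\})$. If $f$ is $C^\infty$, then $\operatorname{Sing}T$ has box dimension zero in $(T,d)$.*

**Proof.** A component of a level set that contains no critical point has a product neighbourhood. The image of this neighbourhood is an arc, open in $T$, on which $\varphi$ is monotone. This proves the first assertion.

Fix $k$, and cover $S^n$ by $O(r^{-n})$ coordinate cubes of side $r$. On each cube, $\nabla f$ differs by at most $Ar^k$ from a polynomial map $P$ of degree less than $k$, where $A$ depends on $f$ and $k$. The critical points in the cube lie in $\{|P|\le Ar^k\}$, and $|\nabla f|\le2Ar^k$ on this set.

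A closed semialgebraic subset of the cube of bounded complexity has $O(1)$ components, each of intrinsic diameter $O(r)$ [19, Chapter 4]. By (2), $\operatorname{Sing}T$ is covered by $O(r^{-n})$ sets of diameter $O(r^{k+1})$. Let $k\to\infty$. □

## 4. A preparatory theorem on Lipschitz maps onto trees

In this section $T$ carries a length $\lambda$ with $V=V_n(T,\lambda)<\infty$, and the associated metric $d$. A *geodesic* is a unit-speed parametrization of an arc contained in $T^\circ$. A *truncation* is a function $s\mapsto\max(a,\min(b,s))$ with $a\le b$. We prove the converse of Theorem 3.2, with local information that will be needed for smoothing.

**Theorem 4.1.** *There is a continuous surjection $u:\mathbb R^n\cup\{\infty\}\to T$ with connected fibres such that:*

(a) *$u=o$ outside $[0,2]^n$, and $\operatorname{Lip}u\le CV$;*

(b) *near every point at which it is not flat, $u=p\circ\xi\circ g$, where $p$ is a geodesic, $\xi$ is a truncation, and $g$ is a $C^\infty$ function with $\nabla g\ne0$.*

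Three lemmas are needed. A *ternary system* $\mathcal J$ is a family of closed intervals built as follows. Generation $0$ consists of $[0,1]$. Each interval $J$ of generation $k=k(J)$ is cut into three consecutive intervals $J_1,J_2,J_3$ of generation $k+1$, with
$$|J|/5\le|J_i|\le3|J|/5.$$
Given a tour $\gamma$, put
$$\ell([a,b])=d(\gamma(a),\gamma(b)),\qquad s(J)=\ell(J_1)+\ell(J_2)+\ell(J_3).$$
Sums over $I\subset J$ run over $I\in\mathcal J$, including $J$ itself.

**Lemma 4.2.** *There are a tour $\gamma$, a ternary system $\mathcal J$ and numbers $1=\delta_0\ge\delta_1\ge\cdots\to0$ such that $\gamma$ maps the ends of all intervals of $\mathcal J$ into $T^\circ$, and*
$$\sum_{I\subset J}\frac{s(I)|I|^\theta}{\delta_{k(I)}}\le C_1V|J|\qquad(J\in\mathcal J),\tag{3}$$
*where $C_1$ depends only on $n$.*

**Proof.** *Step 1: the measure.* By Lemma 2.4(b), choose $k_1<k_2<\cdots$ with $V(T\setminus P_{k_j})\le2^{-j}V$. Put $w=1+\sum_j1_{T\setminus P_{k_j}}$, which is finite on $T^\circ$. Let $V'$ be the set function (1) for the length $w\lambda$. Then $V'(T)\le2V$. Put $M(t)=V'(T_t)^n$. This function is nonincreasing for $\preceq$ and positive on $T^\circ$.

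Let $b$ be a vertex of a subdivided finite subtree. Let $b_i$ be its immediate successors, and let $\ell_i$ be the $w\lambda$-lengths of the corresponding edges. Testing with measures supported in $T_{b_i}$ gives
$$V'\big((b,b_i]\cup T_{b_i}\big)\ge\ell_i+M(b_i)^{1/n}.$$
By Lemma 2.4(a),
$$M(b)\ge\sum_i\big(\ell_i+M(b_i)^{1/n}\big)^n\ge\sum_i\big(M(b_i)+\ell_iM(b_i)^\theta\big).$$
Sum over the vertices of $P_k\cap T_t$, refine the subdivision, and let $k\to\infty$. The Riemann sums converge because $M$ is monotone on each edge. We obtain
$$\int_{T_t}wM^\theta d\lambda\le M(t).$$

Let $Z=\int_TwM^\theta d\lambda\le(2V)^n$. Put $\mu=Z^{-1}wM^\theta\lambda$ and $m(t)=\mu(T_t)$. Then $\mu$ is a length of mass $1$, and $m\le M/Z$. Hence, as measures,
$$w\,m^\theta\lambda\le Z^{1/n}\mu\le2V\mu.\tag{4}$$
The function $m$ is bounded away from $0$ on each $P_{k_j}$, and $w>j$ off $P_{k_j}$. Therefore the nondecreasing function
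$$\kappa(r)=\sup_{t\in T^\circ}\frac{\min(1,r/m(t))^\theta}{w(t)}$$
is at most $1$ and tends to $0$ with $r$.

*Step 2: the cuts.* Let $\gamma$ be a tour for $\mu$. To cut an interval $J$, consider its second and its fourth fifth. The image of each is a continuum, so it has a least point for $\preceq$. In each of the two fifths, cut $J$ at a point $x$ where this least point is attained.

The image of that fifth lies in $T_{\gamma(x)}$. By Lemma 2.5(a), $m(\gamma(x))\ge|J|/5$. In particular $\gamma(x)\in T^\circ$. Every point of $[\gamma(a),\gamma(b)]$ precedes $\gamma(a)$ or $\gamma(b)$, and $m(o)=1$. So
$$m(t)\ge|I|/5\qquad\text{for }I=[a,b]\in\mathcal J,\ t\in[\gamma(a),\gamma(b)].\tag{5}$$

*Step 3: the estimate.* Fix $t$ and write $\gamma^{-1}(T_t)=[x,y]$. Suppose $t$ belongs to $[\gamma(a),\gamma(b)]$ and is not its least point. Then exactly one of $a,b$ lies in $[x,y]$, so $a<x\le b$ or $a\le y<b$. The intervals of $\mathcal J$ with either property form a chain with geometrically decreasing lengths. Together with (5), (4) and Lemma 2.5(b), this gives
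$$\sum_{I\subset J}\ell(I)|I|^\theta\le C\int_{\gamma(J)}\min(m,|J|)^\theta d\lambda\le CV\kappa(|J|)\,|J|.\tag{6}$$
Since $|I|\le5|I_i|$, the same bound holds with $s$ in place of $\ell$.

Choose $0=N_0<N_1<\cdots$ with $\kappa((3/5)^{N_i})\le4^{-i}$. Put $\delta_k=2^{-i}$ for $N_i\le k<N_{i+1}$. Apply (6) to the maximal subintervals of $J$ of generation at least $N_i$. It shows that the generations in $[N_i,N_{i+1})$ contribute at most $CV2^{-i}|J|$ to (3). □

Call a map into $T$ *elementary* if it is locally constant or locally of the form $p\circ g$ near each point, with $p$ a geodesic and $g$ of class $C^\infty$. For $a,b\in T^\circ$, let $q_{ab}(s)$, $s\in[0,1]$, be the point of $[a,b]$ at distance $\beta(s)d(a,b)$ from $a$. Put
$$(z_0,z_1,z_2,z_3)=(0,\tfrac12,\tfrac34,1).$$

**Lemma 4.3.** *Let $t_0,\dots,t_3\in T^\circ$. There is an elementary map $H:[0,1]^2\to T$ with $\operatorname{Lip}H\le C\sum_id(t_{i-1},t_i)$ such that $H(0,\cdot)=t_0$, $H(1,\cdot)=t_3$, $H(\cdot,0)=q_{t_0t_3}$, and*
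$$H\big(z_{i-1}+s(z_i-z_{i-1}),1\big)=q_{t_{i-1}t_i}(s)\qquad(i=1,2,3).$$

**Proof.** Consider two elementary paths in one arc that have the same ends and are constant near them. Interpolating their arclength coordinates with weights $1-\beta(\tau)$ and $\beta(\tau)$ gives an elementary homotopy. Such homotopies can be concatenated in either variable.

Let $m$ be the common point of $[a,b]$, $[b,c]$ and $[a,c]$. With $*$ denoting concatenation on equal subintervals, we have
$$q_{ac}\sim q_{am}*q_{mm}*q_{mm}*q_{mc}\sim q_{am}*q_{mb}*q_{bm}*q_{mc}\sim q_{ab}*q_{bc}.$$
The first homotopy takes place in $[a,c]$. The second changes only the middle half, within $[m,b]$. The third changes the two halves within $[a,b]$ and $[b,c]$. All Lipschitz constants are at most $C(d(a,b)+d(b,c))$.

Apply this to $(t_0,t_1,t_3)$, and then on $[1/2,1]$ to $(t_1,t_2,t_3)$. □

**Lemma 4.4.** *Let $\gamma$ be as in Lemma 4.2. There are a cube $Q_0\subset[0,2]^n$, a $CV$-Lipschitz map $v:\mathbb R^n\to T$, a path $\zeta:[0,1]\to Q_0$ with ends on $\partial Q_0$, and a nondecreasing surjection $\chi$ of $[0,1]$ such that*
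$$v=o\ \text{ off }Q_0,\qquad v\circ\zeta=\gamma\circ\chi.$$
*Moreover, $v$ is elementary near every point at which it is not flat.*

**Proof.** *Step 1: volumes.* Let $c_0\le1/3$ be a small constant, fixed in Step 3. For $J$ of generation $k$ put
$$e(J)=c_0\Big(\frac{s(J)|J|^\theta}{C_1V\delta_k}+2^{-k}|J|\Big),\qquad W(J)=|J|+\sum_{I\subset J}e(I).$$
By (3), $\sum_{I\subset J}e(I)\le3c_0|J|$. Thus
$$|J|\le W(J)\le2|J|,\qquad W(J)-e(J)=\sum_iW(J_i).$$
Define $\eta=\eta(J)$ by $(1-\eta)^{2n}=1-e(J)/W(J)$. Then
$$\frac{e(J)}{4n|J|}\le\eta\le3c_0.\tag{7}$$

*Step 2: boxes and wires.* We construct closed rectangular boxes $Q(J)$ of volume $W(J)$ whose side ratios are at most $10$. Each has a corner called its *entry*, and the opposite corner is its *exit*. Start with a cube $Q_0=Q([0,1])$.

Given $Q(J)$, shrink it about its centre by the factor $1-\eta$, and call the result its *core*. Cut the core perpendicularly to a longest side into three slabs with volumes proportional to $W(J_1),W(J_2),W(J_3)$, numbered from the entry. Each slab has at least one tenth of the volume, so its side ratios are again at most $10$.

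The entry of the first slab is that of the core, and the exit of each slab is the entry of the next. Since three is odd, the exit of the last slab is that of the core. Let $Q(J_i)$ be the $i$th slab shrunk about its centre by the factor $1-\eta$. Its volume is $W(J_i)$.

Following the diagonals of $Q(J)$ and of the slabs, we obtain four polygonal *wires*. The wire $\omega_0$ joins the entry of $Q(J)$ to that of $Q(J_1)$. For $i=1,2$, the wire $\omega_i$ joins the exit of $Q(J_i)$ to the entry of $Q(J_{i+1})$ within the core. The wire $\omega_3$ joins the exit of $Q(J_3)$ to that of $Q(J)$.

Put $r=|J|^{1/n}$. The sides of all these boxes are comparable to $r$, and each wire has diameter at most $C\eta r$.

*Step 3: the map in one box.* Take affine coordinates along the sides of $Q(J)$ that equal $0$ at the entry and $1$ at the exit. Let $g_J$ be $\beta$ applied to their mean. Then $g_J=0$ within distance $cr$ of the entry, and $g_J=1$ within distance $cr$ of the exit. Associate functions with eight sets as follows:

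- $g_J$ with $\partial Q(J)$;
- $z_{i-1}+(z_i-z_{i-1})g_{J_i}$ with $Q(J_i)$, for $i=1,2,3$;
- the constant $z_i$ with $\omega_i$, for $i=0,\dots,3$.

Fix $c_0$ and then $c$ small enough, depending only on $n$. The $c\eta r$-neighbourhoods of two of these sets then meet only when one is a wire ending on the other. In that case the two functions agree throughout the neighbourhood of the wire. A partition of unity at scale $\eta r$ gives a $C^\infty$ function $G_J$ with values in $[0,1]$ that equals the prescribed function near each of the eight sets, with $|\nabla G_J|\le C/(\eta r)$.

Choose also a $C^\infty$ function $\tau_J$ with values in $[0,1]$ and the same gradient bound, equal to $0$ near $\partial Q(J)$ and to $1$ on the core.

Let $t_0,\dots,t_3$ be the images under $\gamma$ of the four division points of $J$. Let $H_J$ be given by Lemma 4.3, and write $q_J=q_{t_0t_3}$. The elementary map $H_J(G_J,\tau_J)$ equals $q_J\circ g_J$ near $\partial Q(J)$, equals $q_{J_i}\circ g_{J_i}$ near $Q(J_i)$, and equals $t_i$ on $\omega_i$. By (7), its Lipschitz constant is at most
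$$\frac{Cs(J)}{\eta r}\le\frac{Cs(J)|J|^\theta}{e(J)}\le CV\delta_{k(J)}.\tag{8}$$

*Step 4: the limit.* Put $v_0\equiv o$. Obtain $v_{k+1}$ from $v_k$ by replacing it with $H_J(G_J,\tau_J)$ on every box $Q(J)$ of generation $k$. By Step 3 these maps are elementary. By (8), every $v_j$ with $j>k$ is $CV\delta_k$-Lipschitz on each box of generation $k$.

The diameters of the boxes tend to $0$, so $v_k$ converges uniformly to a $CV$-Lipschitz map $v$. A point lying in boxes of all generations is interior to each of them, so $v$ is flat there. Near any other point, $v$ coincides with some $v_k$.

To define $\zeta$, assign the parameter interval $[0,1]$ to $J=[0,1]$. Inductively cut the parameter interval of $J$ into seven equal parts, and assign them in order to
$$\omega_0,\ J_1,\ \omega_1,\ J_2,\ \omega_2,\ J_3,\ \omega_3.$$
On the part assigned to a wire, let $\zeta$ run along that wire, and let $\chi$ equal the corresponding division point of $J$. Both maps extend continuously to $[0,1]$, since the boxes and the intervals shrink to points. The identity $v\circ\zeta=\gamma\circ\chi$ holds on the parts assigned to wires. These are dense, so it holds everywhere. □

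**Proof of Theorem 4.1.** Put $v(\infty)=o$, and factor $v=l\circ\pi$ through a tree $\widetilde T$ as in Proposition 2.1(d). The closed exterior of $Q_0$ is connected, so $\pi\zeta(0)=\pi\zeta(1)$.

Suppose $v\zeta(a)=v\zeta(b)=t$ with $a<b$. The sets $\pi\zeta([a,b])$ and $\pi\zeta([0,a]\cup[b,1])$ are both connected, so both contain $[\pi\zeta(a),\pi\zeta(b)]$. By Lemma 2.5(c), $l$ equals $t$ on this set. Since $l$ is constant on no arc, $\pi\zeta(a)=\pi\zeta(b)$.

The map $v\zeta$ is a continuous surjection of $[0,1]$ onto $T$. Hence $\pi\zeta=\sigma\circ v\zeta$ for a continuous map $\sigma:T\to\widetilde T$, and $l\circ\sigma=\mathrm{id}$. Put
$$u=l\circ r_{\sigma(T)}\circ\pi.$$
As $l$ maps $\sigma(T)$ homeomorphically onto $T$, the map $u$ is a surjection with connected fibres. It equals $o$ off $Q_0$.

On the closed set $Y=\pi^{-1}(\sigma(T))$ we have $u=v$, and off $Y$ the map $u$ is locally constant. Considering the first and last points of $Y$ on a segment shows that $\operatorname{Lip}u\le\operatorname{Lip}v$ on every convex set. This proves (a), and shows that $u$ is flat wherever $v$ is.

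Near any other point, $v=p\circ g$ with $\nabla g\ne0$. Take a neighbourhood that is a cube in coordinates one of which is $g$. There $\pi=\tilde p\circ g$, and $\tilde p$ is injective because $l\circ\tilde p=p$. By uniqueness of arcs, $\tilde p^{-1}(\sigma(T))$ is an interval or is empty. So $u$ is of the form $p\circ\xi\circ g$ or is constant in this neighbourhood. This proves (b). □

## 5. The converse of the Sard theorem

We now state the two main results.

**Theorem 5.1.** *Let $(T,\varphi)$ be a labelled tree, let $n\ge2$, and put $V=V_n(T,\varphi)$.*

(i) *It is the Kronrod tree of a Lipschitz function on $S^n$ if and only if $V<\infty$. The infimum of the Lipschitz constants of such functions lies between $V/4$ and $CV$.*

(ii) *The following are equivalent:*

- *it is the Kronrod tree of an essentially smooth Lipschitz function on $S^n$;*
- *it is the Kronrod tree of a $C^1$ function $F$ on $S^n$;*
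- *$V<\infty$ and the fold values form a null set.*

*In this case one can have $\|\nabla F\|_\infty\le CV$.*

(iii) *It is the Kronrod tree of a $C^\infty$ function on $S^n$ if and only if $V<\infty$ and $\operatorname{Sing}T$ has box dimension zero in $(T,d)$.*

**Theorem 5.2.** *A nonconstant continuous function on $S^2$ is Fréchet equivalent to a Lipschitz, an essentially smooth Lipschitz, a $C^1$ or a $C^\infty$ function if and only if its Kronrod tree satisfies the corresponding condition of Theorem 5.1 with $n=2$. The same bounds on the Lipschitz constants hold.*

Theorem 5.2 follows from Theorem 5.1 and Proposition 2.6. For Theorem 5.1 we need two more lemmas. The first rounds off corners.

**Lemma 5.3.** *Let $F:\mathbb R^n\to\mathbb R$ be Lipschitz and constant outside a ball. Suppose that near every point at which it is not flat, $F=\psi\circ g$, where $g$ is $C^\infty$ with $\nabla g\neq0$, and $\psi$ is piecewise $C^1$ with finitely many pieces. Then $F\circ h$ is $C^1$ for some $C$-Lipschitz homeomorphism $h$ that is the identity outside a ball.*

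**Proof.** Let $\Sigma$ be the set where $F$ is not strictly differentiable. Near each of its points, $\Sigma$ is the level set of $g$ at a corner of $\psi$. So $\Sigma$ is a bounded, embedded, smooth hypersurface. The set $B=\overline\Sigma\setminus\Sigma$ is closed, and $F$ is flat at its points.

Choose a tubular neighbourhood $\{y+sN(y):y\in\Sigma,\ |s|<\rho(y)\}$, where $N$ is a local unit normal and $\rho\le1$ is smooth and positive. Taking $\rho$ to be a sum of small multiples of a partition of unity, we can arrange that
$$|\nabla\rho|\le1,\qquad\rho\,|DN|\le\tfrac12,\qquad\rho\le\tfrac12\operatorname{dist}(\cdot,B).$$
Fix an odd $C^\infty$ homeomorphism $\alpha$ of $\mathbb R$ with $\alpha'(0)=0$ and $\alpha(s)=s$ for $|s|\ge1/2$. In the tube put
$$h\big(y+sN(y)\big)=y+\rho(y)\,\alpha\big(s/\rho(y)\big)N(y),$$
and let $h$ be the identity elsewhere. The definition does not depend on the sign of $N$. The map $h$ is a $C$-Lipschitz homeomorphism, fixes $\overline\Sigma$ pointwise, and is smooth off $B$.

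Hence $F\circ h$ is strictly differentiable off $\overline\Sigma$ and flat on $B$. On $\Sigma$ we have $\nabla(g\circ h)=0$, so $F\circ h$ is flat there as well. A function that is strictly differentiable everywhere is $C^1$. □

**Lemma 5.4.** *Let $\mu$ be a length of mass $1$ with tour $\gamma$. Let $B_t\subset\mathbb R^n$ be the closed ball having the segment $\gamma^{-1}(T_t)\times\{0\}$ as a diameter. Let $u(x)$ be the greatest $t$ with $x\in B_t$, and put $u=o$ outside $B_o$. Then $u:S^n\to T$ is a continuous surjection with connected fibres.*

**Proof.** The ends of $\gamma^{-1}(T_t)$ are mapped to $t$. So $B_s\subset\operatorname{int}B_t$ if $t\prec s$. Balls of incomparable points are disjoint, and $B_t=\bigcap_{s\prec t}B_s$ for $t\ne o$. Thus $u$ is well defined, and $u^{-1}(T_t)=B_t$ for $t\ne o$.

The preimage of a component of $T_t\setminus\{t\}$ is a union of strictly nested balls, hence an open ball. These components and the sets $T\setminus T_t$ generate the topology of $T$, so $u$ is continuous.

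The fibre over $t$ is obtained from $B_t$, or from $S^n$ if $t=o$, by removing countably many disjoint open balls. Since $n\ge2$, it is a decreasing intersection of nonempty continua. □

**Proof of Theorem 5.1.** Necessity of all the conditions was proved in Section 3. The functions built below are constant outside a fixed ball of $\mathbb R^n$, so they pass to $S^n$ with the same regularity and comparable constants.

(i) The label $\varphi$ is $1$-Lipschitz for $d$. Take $F=\varphi\circ u$ with $u$ from Theorem 4.1.

(ii) Assume that $V<\infty$ and that the fold values are null. For the arcs $A_k$ of Proposition 2.1(c), let $Z_k$ consist of the ends of $A_k$ and the points near which $\varphi|_{A_k}$ is not monotone. This set is closed and $\varphi(Z_k)$ is null. In arclength, $|\varphi'|=1$ almost everywhere, so the area formula gives $\lambda(Z_k)=0$.

Choose a continuous $a_k:A_k\to[0,1]$ that vanishes exactly on $Z_k$ and satisfies
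$$\int_{A_k}(1/a_k-1)\,d\lambda\le2^{-k}V.$$
For instance, let $1/a_k-1$ be a sum of continuous cutoffs that equal $1$ near $Z_k$ and have rapidly shrinking supports.

Let $\lambda'$ be the length with density $1/a_k$ on $A_k$. Then $V_n(T,\lambda')\le2V$, and $\varphi$ is $1$-Lipschitz in the new metric. In the new arclength, $\varphi|_{A_k}$ has derivative $\pm a_k$, with a sign that is locally constant off $Z_k$. So $\varphi|_{A_k}$ is $C^1$. Every geodesic lies in some $P_k$, so $\varphi$ is piecewise $C^1$ along it.

Apply Theorem 4.1 to $\lambda'$. The function $\varphi\circ u$ satisfies the hypotheses of Lemma 5.3, which gives the required $C^1$ function $\varphi\circ u\circ h$.

(iii) Let $E=\operatorname{Sing}T\cup\{o\}$. It has box dimension zero, so $\lambda(E)=0$. The components of $T\setminus E$ are open arcs $e_j$, each totally ordered by $\preceq$, on which $\varphi$ is monotone. List them by decreasing length $\ell_j$. The greater ends of $e_1,\dots,e_j$ are points of $E$ at mutual distance at least $\ell_j$. Therefore $\ell_j=O(j^{-k})$ for every $k$.

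Let $\beta_1$ be a $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and strictly increasing in between. Take numbers $w_j$ proportional to $j^{-2}$ with sum $1$. Define a length $\mu$, carried by the $e_j$, by giving mass $sw_j$ to the initial subarc of $e_j$ of $\lambda$-length $\beta_1(s)\ell_j$, for $0\le s\le1$. Let $u$ be given by Lemma 5.4.

For $t\prec t'$ in $e_j$, Lemma 2.5(b) shows that each end of $\gamma^{-1}(T_t)$ moves inward by at least $\mu([t,t'])/2$ as $t$ is replaced by $t'$. By Lemma 2.5(a), both moves equal this amount. So the balls $B_t$, $t\in e_j$, have a common centre $x_j$, and their radii run from some $r_j$ down to $r_j-w_j/2\ge0$. Since $\lambda(E)=0$,
$$\varphi(u(x))=\varphi(o)+\sum_j\pm\,\ell_j\,\beta_1\Big(\frac{2(r_j-|x-x_j|)}{w_j}\Big).$$
The $j$th term is $C^\infty$, with $C^k$ norm $O(\ell_jw_j^{-k})$. The series converges in every $C^k$. □

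**Example 5.5.** (i) Let $\psi$ be a nowhere monotone Lipschitz function on $[-1,1]$, and let $f(x)=\psi(x_3)$ on $S^2$. The tree of $f$ is an arc, all of whose interior points are folds. So $f$ is Lipschitz but is not Fréchet equivalent to any essentially smooth Lipschitz function.

(ii) To the arc $[0,1]$, rooted at $0$, attach an arc of length $2^{-j}$ at the $j$th rational point. Put $\varphi=-d(o,\cdot)$. The folds are countable and $V_n<\infty$, so this is the tree of a $C^1$ function on $S^n$. By Proposition 3.3, every such function has all of $[-1,0]$ among its critical values. By the classical Morse–Sard theorem, none is of class $C^n$.

**Remark 5.6.** Collapse to a point the closure of each complementary disc of a Sierpiński carpet in $S^2$. By Moore's theorem the quotient is again a sphere. Let $f$ be the pullback of the height function. It has the same tree as the height function, but it is locally constant on a dense open set. If $f\circ h$ were essentially smooth Lipschitz for a homeomorphism $h$, then $0$ would belong to $\partial(f\circ h)$ everywhere, and $f$ would be constant. So the tree alone cannot decide whether a single homeomorphism suffices.

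## 6. Some applications

### 6.1. Hierarchies of local minima

Call $(T,\varphi)$ a *barrier tree* if $\varphi$ decreases strictly along every arc issuing from the root. In a finite barrier tree, the leaves represent the local minima of an objective function, and the branch points represent the passes between them.

**Proposition 6.1.** *A barrier tree is the Kronrod tree of a Lipschitz function on $S^n$, $n\ge2$, if and only if it is that of a $C^1$ function, and this happens exactly when $V_n<\infty$. In both classes the best gradient bound is comparable to $V_n$, with constants depending only on $n$.*

**Proof.** Only the root and the branch points can be folds, and they are countable. Apply Theorem 5.1. □

**Example 6.2.** Take the completed binary tree with $2^k$ edges of length $\ell_k$ in generation $k\ge1$, and put $\varphi=-d(o,\cdot)$. Hölder's inequality and the uniform measures on the generations give
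$$V_n=\sum_k2^{k/n}\ell_k.$$
Let $\ell_k=2^{-k/n}/k$. By Lemma 5.4 this is the tree of a continuous function, but it is not the tree of any Lipschitz function.

Split the edges into descending arcs by continuing along one edge at each branch point and starting a new arc along the other. The lengths $L_j$ of these arcs are the depths recorded by a persistence diagram. They satisfy
$$\sum_jL_j^n\le C\sum_kk^{-n}<\infty.$$
Now reattach all the arcs directly to the first one, at unchanged levels. The new barrier tree has $V_n\le L_1+(\sum_jL_j^n)^{1/n}<\infty$, so it belongs to a $C^1$ function. Thus the levels and depths of the minima do not determine whether a Lipschitz objective exists. The way they are nested also matters.

### 6.2. Lipschitz images of cubes

It is classical that a continuum is a Lipschitz image of an interval exactly when it has finite length. For cubes, Balka and Keleti [3] give conditions in terms of dimensions, and Badger and Schul [2] give a sufficient packing condition resembling the convergence of the series in Example 6.2. For trees we obtain an exact criterion.

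**Proposition 6.3.** *Let $T$ be a compact geodesic metric space containing no simple closed curve, let $\lambda$ be its arclength measure, and let $n\ge2$. Then $T$ is a Lipschitz image of $[0,1]^n$ if and only if*
$$\sup_\nu\int_T\nu(T_t)^{1-1/n}\,d\lambda(t)<\infty.$$

**Proof.** Sufficiency follows from Theorem 4.1. For necessity, precompose the given map with a Lipschitz surjection $\mathbb R^n\to[0,1]^n$ that is constant outside a ball. Take the resulting value at infinity as the root, and apply Theorem 3.2. □
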